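# Optimal Rates for Probability Sensitivities When Any Input Can Be Integrated Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pathwise estimator of a probability sensitivity converges at the rate $n^{-2/5}$. Hong and Liu (2010) showed that an exact treatment of the last input of the simulation raises the rate to $n^{-1/2}$ for some models. When the inputs are independent, any of them can be made last, and we ask what this freedom is worth. Suppose that there are $k\ge2$ inputs and that it costs one unit to resolve the model along one input with the others fixed. We show that a sparse-grid combination of $n$ such lines multiplies both rates by $n^{-2/(5(k-1))}$. The first rate requires the smoothness in the threshold that the pathwise estimator uses, and the second requires a conditional version of it. Neither requires regularity in the inputs, and both are minimax optimal. In particular, under the first condition the rate $n^{-1/2}$ can be guaranteed if and only if $k\le5$. Under that condition we also find the optimal exponent for every family of conditioning sets. For monotone models, ordinary simulation runs attain the slower of $n^{-1/2}$ and $n^{-2k/(5(k-1))}$, up to logarithmic factors.

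*Subject classifications:* simulation efficiency; gradient estimation; conditional Monte Carlo; minimax rates.

## 1. Introduction

Many risk and service criteria take the form $p_y(\theta)=\Pr\{L(\theta)\le y\}$, where $L(\theta)$ is the output of a simulation. It may be the lowest value of a firm's assets, the loss of a portfolio, or the completion time of a project. Hedging or optimizing such a criterion calls for the sensitivity $p_y'(\theta)$. This is harder to estimate than the probability, because the pathwise information about it lies in the few runs that end near $y$.

Hong and Liu (2010), building on Hong (2009), average the pathwise derivative over those runs and obtain the rate $n^{-2/5}$. They then use importance sampling (IS) to force every run into a window around $y$. Their scheme generates independent inputs $X_1,\dots,X_k$ in a fixed order, and its final step finds exactly which values of $X_k$ put the output in the window. In favorable models the rate becomes $n^{-1/2}$. In their diffusion example the scheme essentially coincides with smoothed perturbation analysis (SPA), which integrates $X_k$ out. In other models it leaves the rate unchanged.

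The order of independent inputs is arbitrary. An analyst who can treat one input exactly can often treat any other in the same way, though not all of them at once. What is the best rate available to this analyst, and when can $n^{-1/2}$ be guaranteed?

The literature regards the choice of conditioning as a modeling decision (Fu and Hu 1997). L'Ecuyer et al. (2022) compare different choices for density estimation and take convex combinations of them, which improves the variance constant. The generalized likelihood ratio method of Peng et al. (2018) attains $n^{-1/2}$ under differentiability and nondegeneracy conditions in the inputs. Faster rates come from combining conditioning with quasi-Monte Carlo, under regularity conditions in the remaining inputs (He 2019, L'Ecuyer et al. 2022). For monotone models, Ben Abdellah et al. (2021) bound the root mean integrated square error of a stratified kernel density estimator by $O(n^{-(k+1)/(3k)})$, which improves on $n^{-2/5}$ only for $k<5$. To our knowledge, the optimal use of several conditionings has not been determined.

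In this paper we show that using all $k$ conditionings together changes the rate. We call the restriction of the model to one input, with the others fixed, a *line*. From $n$ lines we build an unbiased estimator of the mean of any square-integrable function, with variance $O(n^{-k/(k-1)})$. It leads to the root mean square errors (RMSEs) in Table 1. Assumption 1 is a uniform version of the smoothness used by Hong and Liu, and Assumption 2 is a conditional version under which SPA works. Every entry is optimal for its class of models.

**Table 1.** Exponent $e$ of the optimal RMSE $n^{-e}$ for $p_y'(\theta)$ from $n$ lines.

| Models | General $k$ | $k=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Assumption 1 | $\frac25+\frac{2}{5(k-1)}$ | $4/5$ | $3/5$ | $8/15$ | $1/2$ | $12/25$ |
| Assumptions 1 and 2 | $\frac12+\frac{2}{5(k-1)}$ | $9/10$ | $7/10$ | $19/30$ | $3/5$ | $29/50$ |

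The closest earlier idea concerns two inputs. There our estimator is a random version of the Boolean sum of Gordon (1971). Klusowski and Wu (2018) use the same negative weighting of intersections to count edges in sampled graphs, and they prove it optimal. As §3.1 explains, the direct extension of that device gains nothing per line when $k\ge3$. We use the construction of Smolyak (1963), applied to nested sample means. Related randomized constructions appear in Haji-Ali et al. (2016) and Gnewuch and Wnuk (2020), and the averages over product grids are the product-form estimators of Kuntz et al. (2022). Our contribution is to show that the unbalanced grids of this construction can be covered by very few lines, and that the resulting rates cannot be improved.

We state the assumptions and the cost model in §2. We treat general expectations in §3 and sensitivities in §4, and prove optimality in §5. Monotone models are studied in §6. Examples and conclusions are in §§7 and 8, and three proofs are in the appendix.

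## 2. Background

### 2.1. Assumptions

Let $X=(X_1,\dots,X_k)$, $k\ge2$, have independent components. They may be vectors unless we say otherwise. Let $L(\theta)=l(\theta,X)$, fix $\theta$, and write $L=L(\theta)$, $D=L'(\theta)$ and
$$h(t)=\mathrm E[D\cdot1_{\{L\le t\}}].$$

Throughout, $L'(\theta)$ exists with probability 1 (w.p.1), $|L(\theta+u)-L(\theta)|\le K|u|$ for small $u$ and some integrable $K$, and $\Pr\{L(\theta)\le t\}$ is continuously differentiable near $(y,\theta)$. Under these conditions $p_y'(\theta)=-h'(y)$ (Hong 2009; Hong and Liu 2010, Theorem 1).

Fix a constant $B$. The radius $1/4$ below is only a choice of units.

**Assumption 1.** *On $[y-\frac14,y+\frac14]$, the function $h$ is $\mathcal C^3$ and $|h'''|\le B$. Moreover, $\mathrm E[(1+D^2)1_{\{|L-y|\le\delta\}}]\le B\delta$ for $0<\delta\le\frac14$.*

Write $\|\cdot\|$ for the $L^2$ norm, and let
$$W_\delta=-\frac{D}{2\delta}\,1_{\{y-\delta<L\le y+\delta\}}.$$
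Under Assumption 1, Taylor's theorem and the moment bound give
$$|\mathrm E W_\delta-p_y'(\theta)|\le \frac{B\delta^2}{6},\qquad \|W_\delta\|^2\le \frac{B}{4\delta}. \tag{1}$$
The pathwise estimator is the sample mean of $W_\delta$. Balancing $\delta^4$ against $1/(n\delta)$ gives its rate $n^{-2/5}$.

For $S\subset\{1,\dots,k\}$, let $\mathrm E_S$ integrate out the inputs in $S$ and leave the others fixed. We write $\mathrm E_j$ when $S=\{j\}$. The next assumption refers to a given set $S$.

**Assumption 2.** *The function $H_S(t)=\mathrm E_S[D\cdot1_{\{L\le t\}}]$ is $\mathcal C^3$ on $[y-\frac14,y+\frac14]$ w.p.1. Moreover, $\|H_S'(y)\|^2\le B$, and $\|H_S'''(t)\|^2\le B$ for every $t$ in this interval.*

Neither assumption requires $L$ or $D$ to be continuous in the inputs. Below, $c$ and $C$ are positive constants that depend only on $k$ and $B$, the symbol $\asymp$ denotes equality up to such constants, and $n$ is sufficiently large.

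### 2.2. Slices and Their Cost

An *$S$-slice* is the restriction of $(L,D)$ to a set on which the inputs outside $S$ are fixed and those in $S$ vary. A line is a slice with $|S|=1$. We are given a nonempty family $\mathcal S$ of proper subsets of $\{1,\dots,k\}$, and we charge one unit for each $S$-slice with $S\in\mathcal S$. The main case is the family $\mathcal S_m$ of all sets of size $m$, where $1\le m<k$.

A slice carries more information than a run. It idealizes the exact calculation that conditional methods make in each replication. Our estimators integrate over a slice with respect to both the input distributions and empirical versions of them. Remark 1 and §6 give conditions under which this reduces to ordinary arithmetic or ordinary runs.

A single order of the inputs can fail on very simple models. Let $L=\theta+\max(X_1,X_2)$ with standard exponential inputs, $\theta=0$ and $y=1$. The IS scheme of Hong and Liu truncates each input in turn to the values from which the window can still be reached, so it first restricts $X_1$ to $[0,y+\delta]$. With probability of order $\delta$, this input falls in the window. Then $X_2$ is restricted to the same interval, and the likelihood ratio is of order one. The variance is therefore still of order $1/(n\delta)$. Since $h'''(1)\ne0$, the rate remains $n^{-2/5}$, in either order.

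## 3. Estimating an Expectation via Slices

In this section $W$ is any square-integrable function of $X$. For each $j$, let $X_{j,1},X_{j,2},\dots$ be copies of $X_j$, with all copies independent. Let $A_j^a$ average the $j$th argument of a function over the first $2^a$ copies.

### 3.1. The Case of Two Inputs

Let $k=2$ and $N=2^a$, and omit the superscript. The two conditional Monte Carlo estimators are $\mathrm E_1A_2W$ and $A_1\mathrm E_2W$. Each uses $N$ lines. These lines cross at $N^2$ points, so they also determine $A_1A_2W$. We have
$$(\mathrm E_1A_2+A_1\mathrm E_2-A_1A_2)W-\mathrm EW=-(A_1-\mathrm E_1)(A_2-\mathrm E_2)W. \tag{2}$$
The right side is an average of $N^2$ uncorrelated terms of mean zero, and its variance is at most $\operatorname{Var}(W)/N^2$.

For general $k$, the analogous estimator on one grid is
$$\sum_j\mathrm E_j\prod_{i\ne j}A_iW-(k-1)\prod_iA_iW.$$
It uses $kN^{k-1}$ lines. If $W$ depends on two inputs only, its error is still (2). For $k\ge3$ it therefore gives no improvement in rate over independent sampling, and grids of many shapes are needed.

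### 3.2. The General Case

Put $A_j^{-1}=0$ and $\Delta_j^a=A_j^a-A_j^{a-1}$. For a vector $\mathbf a$ of nonnegative integers, let $|\mathbf a|=\sum_ja_j$ and $\Delta_{\mathbf a}=\prod_j\Delta_j^{a_j}$.

Let $\varphi$ be a function of the $j$th input. For $a\ge1$, the quantity $\Delta_j^a\varphi$ is $2^{-a}$ times a signed sum of $2^a$ independent copies of $\varphi(X_j)$, with equally many signs of each kind. Its mean is zero and its variance is $2^{-a}\operatorname{Var}\varphi(X_j)$. Hence, for every $a\ge0$,
$$\|\Delta_j^a\varphi\|\le2^{-a/2}\|\varphi\|,\qquad\|(A_j^a-\mathrm E_j)\varphi\|\le2^{-a/2}\|\varphi\|.$$

The samples of different inputs are independent. By Fubini's theorem, applied to one input at a time, such bounds multiply across inputs. In particular, $\|\Delta_{\mathbf a}W\|\le2^{-|\mathbf a|/2}\|W\|$. For the same reason the absolutely convergent series
$$\sum_{a\ge t}\Delta_j^a=\mathrm E_j-A_j^{t-1} \tag{3}$$
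can be multiplied together, which gives $\sum_{\mathbf a}\Delta_{\mathbf a}W=\mathrm EW$. Every term with $\mathbf a\ne0$ has mean zero. The triangle inequality now yields the following lemma.

**Lemma 1.** *Let $I$ be any set of indices that contains $0$. Then $Q_IW=\sum_{\mathbf a\in I}\Delta_{\mathbf a}W$ is unbiased for $\mathrm EW$, and*
$$\|Q_IW-\mathrm EW\|\le\|W\|\sum_{\mathbf a\notin I}2^{-|\mathbf a|/2}.$$

The term $\Delta_{\mathbf a}W$ uses a grid of $2^{|\mathbf a|}$ points. We cover this grid by slices in its $m$ longest directions. Let $S(\mathbf a)$ index the $m$ largest coordinates of $\mathbf a$, with ties going to the smaller index. Let $\mathbf b$ be the vector of the other $k-m$ coordinates, so that $2^{|\mathbf b|}$ slices suffice. With $r(\mathbf b)=\max\mathbf b-\min\mathbf b$, let $I_\nu$ consist of all $\mathbf a$ such that
$$|\mathbf b|+\frac{m}{2k}\,r(\mathbf b)\le\nu. \tag{4}$$
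The second term removes logarithmic factors. Index sets are trimmed for the same purpose in deterministic sparse grids (Bungartz and Griebel 2004).

The set $I_\nu$ is infinite, but its estimator is a finite sum. Given $S$ and $\mathbf b=(b_i)_{i\notin S}$, the condition $S(\mathbf a)=S$ says that $a_j\ge t_j$ for all $j\in S$, where $t_j=\max_{i\notin S}(b_i+1_{\{i<j\}})$. By (3),
$$Q_{I_\nu}W=\sum_{|S|=m}\ \sum_{\mathbf b\text{ satisfying (4)}}\ \prod_{j\in S}\bigl(\mathrm E_j-A_j^{t_j-1}\bigr)\prod_{i\notin S}\Delta_i^{b_i}\,W. \tag{5}$$
The term indexed by $(S,\mathbf b)$ is computed from $2^{|\mathbf b|}$ slices. The next lemma, proved in the appendix, bounds the cost and the error.

**Lemma 2.** *Let $\gamma=k/(k-m)$. For $\nu\ge0$,*
$$\sum_{\mathbf b\text{ satisfying (4)}}2^{|\mathbf b|}\le C2^\nu,\qquad\sum_{\mathbf a\notin I_\nu}2^{-|\mathbf a|/2}\le C2^{-\gamma\nu/2}.$$

Choose $\nu$ with $2^\nu\asymp n$ so that (5) uses at most $n$ slices, counted with repetitions, and call the resulting rule $Q_n$. It is exact for constants, so Lemma 1 can be applied to $W-\mathrm EW$. We obtain the basic result of the paper.

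**Theorem 1.** *The rule $Q_n$ uses at most $n$ slices from $\mathcal S_m$, chosen without reference to $W$. For every square-integrable $W$, it is unbiased and*
$$\operatorname{Var}(Q_nW)\le C\,n^{-k/(k-m)}\operatorname{Var}(W).$$

**Remark 1.** Let $m=1$ and let the inputs be real. Suppose that on every line $W$ is piecewise polynomial, with bounded degree and a bounded number of pieces. Suppose also that the pieces and the truncated moments of the inputs take $O(1)$ operations to compute. Then $Q_nW$ takes $O(n\log n)$ operations. Indeed, (5) uses at most $2^\nu$ copies of each input. We sort the first $2^a$ copies for each $a\le\nu$ and store cumulative sums of their powers. Each empirical average on a line then needs a bounded number of binary searches.

### 3.3. Other Families of Conditioning Sets

For a general family $\mathcal S$, define
$$\gamma(\mathcal S)=\min\Bigl\{\sum_ju_j:\ u\ge0,\ \ \sum_{j\notin S}u_j\ge1\text{ for all }S\in\mathcal S\Bigr\}. \tag{6}$$
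Normalizing $u$ to a probability vector and applying the minimax theorem gives
$$\gamma(\mathcal S)=\frac1{1-\kappa},\qquad\kappa=\max\ \min_j\Pr\{j\in S\},$$
where the maximum is over the distributions of a random $S\in\mathcal S$. Thus $\kappa$ is the largest frequency with which every input can be integrated out. For $\mathcal S_m$ we have $\kappa=m/k$ and $\gamma=k/(k-m)$. For a single conditioning set we have $\kappa=0$ and $\gamma=1$.

For an integer $\nu\ge1$, let $I$ contain every $\mathbf a$ with $\sum_{j\notin S}a_j\le\nu$ for some $S\in\mathcal S$. This is a finite union of boxes $\{a_j\le b_j,\ j\notin S\}$ with $|\mathbf b|=\nu$, and each box needs $2^\nu$ slices. By inclusion–exclusion and (3), $Q_IW$ is a finite combination of products of the operators $A_j^a$ and $\mathrm E_j$, computed from at most $C\nu^k2^\nu$ slices.

If $\mathbf a\notin I$, then $\mathbf a/\nu$ is feasible in (6), so $|\mathbf a|\ge\gamma(\mathcal S)\nu$. The sum in Lemma 1 is therefore at most $C\nu^k2^{-\gamma(\mathcal S)\nu/2}$. Taking $2^\nu\asymp n/(\log n)^k$ proves the following theorem.

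**Theorem 2.** *For every family $\mathcal S$, there is a rule using at most $n$ slices that is unbiased for every square-integrable $W$ and has variance at most $Cn^{-\gamma(\mathcal S)}(\log n)^C\operatorname{Var}(W)$.*

## 4. Estimating Probability Sensitivities via Slices

In this section $\gamma=k/(k-m)$.

### 4.1. Improving the Pathwise Estimator

Let $\hat M_n=Q_nW_\delta$. By (1) and Theorem 1, its mean square error is at most $C(\delta^4+n^{-\gamma}/\delta)$. The choice $\delta=n^{-\gamma/5}$ balances the two terms. The same calculation applies to the rule of Theorem 2, and we have the following result.

**Theorem 3.** *Under Assumption 1, $\hat M_n$ uses at most $n$ slices from $\mathcal S_m$ and satisfies*
$$\|\hat M_n-p_y'(\theta)\|\le C\,n^{-\frac25-\frac{2m}{5(k-m)}}.$$
*For a general family $\mathcal S$, an RMSE of at most $Cn^{-2\gamma(\mathcal S)/5}(\log n)^C$ is attainable under the same assumption.*

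**Remark 2.** Only (1) was used, and only for small $\delta$. With a constant that depends on the model, (1) holds whenever $h'''(y)$ exists and $\mathrm E[D^21_{\{L\le t\}}]$ is differentiable at $y$. The rates therefore hold for every model with $k$ independent inputs that is covered by the central limit theorem of Hong and Liu (2010, Theorem 3). For the example of §2.2, the rate is $n^{-4/5}$.

### 4.2. Improving the SPA Estimator

Suppose that Assumption 2 also holds for a known set $S$ of size $m$. The SPA estimator is the sample mean of $Y=-H_S'(y)$. We have
$$\mathrm E_SW_\delta=-\frac{H_S(y+\delta)-H_S(y-\delta)}{2\delta}.$$
Taylor's formula with integral remainder and Minkowski's inequality give
$$\|Y-\mathrm E_SW_\delta\|\le\sqrt B\,\delta^2/6. \tag{7}$$
Letting $\delta\to0$ shows that $\mathrm EY=p_y'(\theta)$, so SPA is unbiased and attains $n^{-1/2}$.

We use SPA only to correct the bias of $W_\delta$, in the manner of a two-level estimator (Giles 2008). Let $n'=\lfloor n/2\rfloor$, and let $R_1,\dots,R_{n'}$ be independent copies of $Y-\mathrm E_SW_\delta$, each computed from one new $S$-slice. Define
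$$\tilde M_n=Q_{n'}W_\delta+\frac1{n'}\sum_{i=1}^{n'}R_i.$$
Its mean is $\mathrm EY$. By (1), (7) and Theorem 1, its variance is at most $C(n^{-\gamma}/\delta+\delta^4/n)$. We take $\delta=n^{-(\gamma-1)/5}$.

**Theorem 4.** *Suppose that Assumption 1 holds and that Assumption 2 holds for a known set of size $m$. Then $\tilde M_n$ is unbiased, uses at most $n$ slices from $\mathcal S_m$, and satisfies*
$$\|\tilde M_n-p_y'(\theta)\|\le C\,n^{-\frac12-\frac{2m}{5(k-m)}}.$$

**Remark 3.** Less smoothness still gives an improvement. Suppose only that $\|W_\delta\|^2=O(1/\delta)$ and $\|Y-\mathrm E_SW_\delta\|=O(\delta^\beta)$ for some $\beta>0$. With $\delta=n^{-(\gamma-1)/(2\beta+1)}$, the same estimator is unbiased and has RMSE $O(n^{-1/2-\beta(\gamma-1)/(2\beta+1)})$.

## 5. Optimality of the Rates

We now allow any estimator that requests at most $n$ slices in expectation for each model in the class under study. It may be randomized and adaptive, may request slices at any value of $\theta$, and may do unlimited computation.

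Following the classical approach of Bakhvalov (1959), we hide independent bits in the model. Let $\xi\in\{0,1\}^M$, and let $\bar\xi$ be the mean of its entries. The next lemma is proved in the appendix.

**Lemma 3.** *Let $0<q\le\frac12$ and $qM\ge256$. Consider models indexed by $\xi$, in which the quantity to be estimated is $\lambda_0+\lambda\bar\xi$. Suppose that each slice is determined by a set of at most $M/(16n)$ bits, and that this set depends only on the request. Suppose also that, when the bits are independent Bernoulli$(q)$ variables, the model lies in a class $\mathcal M$ with probability at least $3/4$. Then every estimator has RMSE at least $|\lambda|\sqrt{q/M}/64$ for some model in $\mathcal M$.*

### 5.1. A Family of Difficult Models

Let the inputs be uniform on $[0,1]$. We use models $L(\theta)=\theta+\Lambda(X)$ at $\theta=0$ and $y=\frac12$, where $\Lambda(X)$ has a density $f$ that is smooth on $[\frac14,\frac34]$. They satisfy the standing conditions of §2.1, with $D=1$, $h'=f$ and $p_y'(\theta)=-f(y)$.

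Fix a smooth probability density $\psi$ supported in $(-1,1)$ with its maximum at $0$. Fix $\varepsilon>0$ with $\varepsilon\psi(0)\le\frac12$. For $0<2\delta\le\ell\le\frac14$, put $q=\delta/\ell$ and
$$\chi(t)=\varepsilon\Bigl[\frac1q\,\psi\Bigl(\frac{t-y}\delta\Bigr)-\psi\Bigl(\frac{t-y}\ell\Bigr)\Bigr],\qquad\Psi(t)=\int_{-\infty}^t\chi(u)\,du.$$
The function $\Psi$ vanishes outside $[y-\ell,y+\ell]$, and
$$|\Psi|\le\varepsilon\ell,\qquad\chi(y)\ge \frac cq,\qquad|\chi|\le \frac Cq,\qquad|\chi''|\le \frac{C}{q\delta^2}. \tag{8}$$

For $\alpha\in[-q,1]$ we have $1+\alpha\chi\ge\frac12$. Hence $t\mapsto t+\alpha\Psi(t)$ has a smooth increasing inverse $T_\alpha$. If a random variable has constant density on $[y-\ell,y+\ell]$, then applying $T_\alpha$ multiplies its density by $1+\alpha\chi$.

Now take $\ell=\frac14$, so that $q=4\delta$. Divide the $j$th axis into $N_j$ equal intervals, and give each of the $M=\prod_jN_j$ boxes $P$ a bit $\xi_P$. Let $V(x)$ be the fractional part of $\sum_jN_jx_j$, and set
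$$\Lambda(x)=T_{\xi_P-q}(V(x)),\qquad x\in P. \tag{9}$$
Within any box, $V$ is uniform on $[0,1)$, even when all inputs but one are fixed. Therefore
$$f=1+(\bar\xi-q)\chi,\qquad H_S'=1+(\bar\xi_S-q)\chi\quad(S\neq\emptyset), \tag{10}$$
where $\bar\xi_S$ is the mean of the bits met by the $S$-slice through $X$. In Lemma 3 we have $|\lambda|=\chi(y)$. Whenever its hypotheses hold, (8) thus gives the lower bound
$$c\,(qM)^{-1/2}. \tag{11}$$

### 5.2. Lower Bounds

First consider Assumption 1 and a general family $\mathcal S$. Let $u$ solve (6), and take $N_j=\lceil(16n)^{u_j}\rceil$. Then $M\asymp n^{\gamma(\mathcal S)}$, and an $S$-slice meets $M/\prod_{j\notin S}N_j\le M/(16n)$ boxes. Take $\delta=M^{-1/5}$, so that $qM=4\delta^{-4}\to\infty$.

By Chebyshev's inequality, $|\bar\xi-q|\le2\sqrt{q/M}$ with probability at least $3/4$. On this event, (8) gives
$$|(\bar\xi-q)\chi|\le C\delta^2,\qquad|(\bar\xi-q)\chi''|\le C. \tag{12}$$
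Assumption 1 then holds if $B$ exceeds a constant that depends only on $k$. The bound (11) is of order $\delta^2\asymp n^{-2\gamma(\mathcal S)/5}$.

Next consider Assumption 2 and the family $\mathcal S_m$. Take every $N_j$ equal to $N=\lceil(16n)^{1/(k-m)}\rceil$, and take $\delta=N^{-m/5}$. Each slice meets $N^m\le M/(16n)$ boxes, and again $qM\to\infty$. Let
$$v=\sum_{|S|=m}\mathrm E\bigl[(\bar\xi_S-q)^2\mid\xi\bigr].$$
Its mean over the bits is at most $\binom km q/N^m=4\binom km\delta^6$. By Markov's inequality, $v\le16\binom km\delta^6$ with probability at least $3/4$.

On this event, (8) and (10) give Assumption 2 for every $S$ of size $m$, if $B$ is large enough. Jensen's inequality gives $(\bar\xi-q)^2\le v$, so Assumption 1 holds too. The bound (11) is now of order
$$N^{-k/2+m/10}\asymp n^{-\frac12-\frac{2m}{5(k-m)}}.$$

Finally, take the boxes of the first case, let $W=\xi_P$ on $P$, and apply Lemma 3 with $q=\frac12$ and $\lambda=1$. The error in estimating $\mathrm EW$ is at least $cM^{-1/2}$. The following theorem collects the three bounds.

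**Theorem 5.** *Let the inputs be uniform on $[0,1]$, and let $B\ge B_0(k)$ for a suitable constant $B_0(k)$. Consider estimators that use at most $n$ slices from $\mathcal S$ in expectation.*

*(a) Over the models that satisfy Assumption 1, the worst-case RMSE for $p_y'(\theta)$ is at least $cn^{-2\gamma(\mathcal S)/5}$.*

*(b) Let $\mathcal S=\mathcal S_m$. Over the models that satisfy Assumption 1, and Assumption 2 for every set of size $m$, it is at least $cn^{-\frac12-\frac{2m}{5(k-m)}}$.*

*(c) Over indicator functions $W$, the worst-case RMSE for $\mathrm EW$ is at least $cn^{-\gamma(\mathcal S)/2}$.*

The bounds extend to any real inputs with continuous distribution functions, by composing the models with those functions.

For $\mathcal S_m$, Theorems 1, 3 and 4 are thus optimal up to constants. Under Assumption 1, the rate $n^{-1/2}$ can be guaranteed if and only if $k\le5m$. For a general family, it can be guaranteed if $\kappa>\frac15$ and cannot if $\kappa<\frac15$.

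**Remark 4.** The IS scheme of Hong and Liu also uses the projections of the window onto the earlier inputs. In (9), $\Lambda$ takes every value in $[0,1)$ on every line. These projections are therefore the whole unit interval and reveal nothing. With a fixed order, $\mathcal S=\{\{k\}\}$, and part (a) shows that the worst-case rate under Assumption 1 remains $n^{-2/5}$.

## 6. Estimating Probability Sensitivities via Ordinary Runs

Suppose that the inputs are real and that $L$ is monotone in each of them, in a known direction. A *run* evaluates $(L,D)$ at one chosen input vector. For such models, bisection can replace the slices.

Let $I=\{\mathbf a:|\mathbf a|\le J\}$ and $\delta=2^{-J/5}$. By Lemma 1 and (1),
$$\|Q_IW_\delta-p_y'(\theta)\|\le C\bigl(\delta^2+J^k2^{-J/2}\delta^{-1/2}\bigr)\le CJ^k2^{-2J/5}.$$

To compute $\Delta_{\mathbf a}W_\delta$, we need only the grid points whose outputs lie in the window. Each grid point has the law of $X$, so the expected number of these is at most $B\delta2^J$. The largest coordinate of $\mathbf a$ is at least $|\mathbf a|/k$, so the grid lies on at most $2^{J(1-1/k)}$ parallel lines.

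On each line, the required points are consecutive among the sorted copies of the free input. Two bisections find them in at most $2(J+1)$ runs. There are at most $(J+1)^k$ indices, so the expected total number of runs is at most
$$CJ^{k+1}\bigl(2^{J(1-1/k)}+2^{4J/5}\bigr).$$
We take the largest $J$ for which this bound is at most $n$.

**Theorem 6.** *Suppose that Assumption 1 holds and that $L$ is monotone, in a known direction, in each of $k$ real inputs. Then $p_y'(\theta)$ can be estimated from at most $n$ runs in expectation with RMSE at most*
$$C\,n^{-\min\left\{\frac12,\ \frac{2k}{5(k-1)}\right\}}(\log n)^C.$$

This estimator uses no input densities. In addition to the runs, it generates and sorts $2^J=O(n^{5/4})$ copies of each input. It improves on $n^{-2/5}$ in every dimension. The stratified estimator of Ben Abdellah et al. (2021) serves all thresholds at once, whereas this one directs its runs toward a single threshold.

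The models (9) are very irregular, so one might expect monotone models with bounded gradients to allow a better rate. With five or more inputs they do not. The proof is in the appendix.

**Theorem 7.** *Let $k\ge5$ and $B\ge B_0(k)$, and let the inputs be uniform on $[0,1]$. Consider the models that satisfy Assumption 1, have $D=1$, are $\mathcal C^\infty$ in the inputs, and satisfy $0<\partial L/\partial x_j\le3$ for all $j$. Over this class, every estimator that uses at most $n$ slices from $\mathcal S_m$ in expectation has worst-case RMSE at least $cn^{-2k/(5(k-m))}$.*

A run is part of a line. Hence Theorem 6 is optimal up to its logarithmic factor when $k\ge5$.

## 7. Examples

The examples show how the hypotheses and the computations work out. We do not claim that the rates are the best possible for these particular models, which have additional structure.

### 7.1. A Default Risk Example

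Hong and Liu (2010, §6.1.5) consider the minimum of a discretized Ornstein–Uhlenbeck process, for which they give neither an IS nor an SPA estimator. Write
$$U_i=\rho U_{i-1}+\mu+\tau X_i,\qquad U_0=\theta,\qquad L=\min_{1\le i\le k}U_i,$$
with $0<\rho<1$, $\tau>0$ and standard normal inputs. Then $D=\rho^{i^*}$, where $i^*$ attains the minimum.

Given $X_2,\dots,X_k$, the output is increasing and piecewise linear in $X_1$, with slope $\tau D/\rho\ge\tau\rho^{k-1}$. Let $z(t)$ be the value of $X_1$ at which $L=t$, and let $\phi$ be the standard normal density. A change of variables gives
$$H_{\{1\}}'(t)=\frac\rho\tau\,\phi(z(t)).$$
This function is bounded and Lipschitz in $t$, uniformly in the other inputs. Since $D^2\le D$, we also have $\|W_\delta\|^2=O(1/\delta)$.

Remark 3 applies with $m=1$ and $\beta=1$. It gives an unbiased estimator with RMSE $O(n^{-1/2-1/(3(k-1))})$. On every line, $W_\delta$ is a step function with $O(k)$ pieces. By Remark 1, the estimator takes $O(n\log n)$ operations for fixed $k$.

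### 7.2. A Project Network Example

Let $L$ be the length of the longest path in an acyclic network with $k$ independent activity durations, some of which are scaled by $\theta$. Integrating out one activity generally leaves an atom in the conditional law of $L$, because a path that avoids the activity may be the longest. This is the obstacle noted by L'Ecuyer et al. (2022, Example 4).

Theorem 3 is unaffected by such atoms. On a line, $L$ is the maximum of two affine functions and $D$ is piecewise affine. If Assumption 1 holds and the truncated moments of the durations are available, $O(n\log n)$ operations give RMSE $O(n^{-2k/(5(k-1))})$. For the bridge network with five activities, this is $O(n^{-1/2})$.

## 8. Conclusions

We have determined how much is gained by the freedom to integrate out any one of $k$ independent inputs. Under the respective smoothness assumptions, the exponents $2/5$ and $1/2$ of Hong and Liu both increase by exactly $2/(5(k-1))$. The gain comes from a combination rule that applies to every square-integrable function, so it is also available in other uses of conditional Monte Carlo.

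The gain shrinks and our constants grow as $k$ increases, and we have not tested the estimators numerically. They are most likely to be useful with few inputs or few independent blocks of inputs. We leave open the logarithmic factors in Theorems 2 and 6, the optimal rate for monotone models with $k\le4$, and steady-state simulations with infinitely many inputs.

## Appendix

### A.1. Proof of Lemma 2

Put $d=k-m$ and $\eta=m/(2k)$. Define the *shape* of an integer vector to be the vector obtained by subtracting its smallest coordinate from every coordinate. In dimension at most $k$, there are at most $(R+1)^k$ shapes whose largest coordinate is $R$.

For vectors $\mathbf b$ of one shape, $r=r(\mathbf b)$ is constant and the values $|\mathbf b|$ are distinct integers. Those that satisfy (4) contribute at most $2^{\nu+1-\eta r}$. The first sum is therefore at most
$$2^{\nu+1}\sum_{r\ge0}(r+1)^k2^{-\eta r}\le C2^\nu.$$

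For the second sum, let $s=\max\mathbf b$ and $e=\sum_{j\in S(\mathbf a)}(a_j-s)\ge0$. We have $|\mathbf b|\le ds-r$ and $\gamma\eta=m/(2d)$. Hence
$$|\mathbf a|=|\mathbf b|+ms+e\ \ge\ \gamma|\mathbf b|+\frac md\,r+e\ =\ \gamma(|\mathbf b|+\eta r)+\frac m{2d}\,r+e.$$
Let $R=\max\mathbf a-\min\mathbf a$, which is at most $r+e$. Every $\mathbf a\notin I_\nu$ then satisfies $|\mathbf a|>\gamma\nu+R/(2k)$.

Among vectors $\mathbf a$ of one shape, $|\mathbf a|$ increases in steps of $k\ge2$. Those outside $I_\nu$ thus contribute at most $2\cdot2^{-\gamma\nu/2-R/(4k)}$. The claim follows because $\sum_{R\ge0}(R+1)^k2^{-R/(4k)}$ is finite. ∎

### A.2. Proof of Lemma 3

Draw the bits independently from the Bernoulli$(q)$ distribution. Truncate the estimator so that it returns zero if it attempts more than $8n$ requests, or if its next step is undefined. With each slice, reveal all the bits that determine it. At most $M/2$ bits are revealed.

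Condition on the estimator's random numbers and on everything revealed. The output is then fixed, and the other bits are still independent Bernoulli$(q)$ variables. Their sum is binomial with variance at least $qM/4$. By the standard Fourier inversion bound, a binomial law with variance $\sigma^2$ has no atom larger than $1/\sigma$.

Let $\epsilon=|\lambda|\sqrt{q/M}/32$. At most $\sqrt{qM}/16+1$ values of the sum place the target within $\epsilon$ of the output. The probability of an error of at most $\epsilon$ is therefore no more than
$$\Bigl(\frac{\sqrt{qM}}{16}+1\Bigr)\frac2{\sqrt{qM}}\le\frac14.$$

By Markov's inequality, the probability that the model lies in $\mathcal M$ and truncation occurs is at most $1/8$. So with probability at least $\frac34-\frac14-\frac18=\frac38$, the model lies in $\mathcal M$ and the original estimator errs by more than $\epsilon$. Some model in $\mathcal M$ then has mean square error at least $3\epsilon^2/8\ge(\epsilon/2)^2$. ∎

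### A.3. Proof of Theorem 7

We use the notation of §5.1. Let
$$G(x)=\sum_jx_j,\qquad Z(x)=(x_1-x_k,\dots,x_{k-1}-x_k).$$
The linear map $x\mapsto(Z,G)$ has determinant $\pm k$. Its inverse is given by $x_k=(G-\sum_jZ_j)/k$ and $x_j=x_k+Z_j$. The box $[0,\frac1{4k}]^{k-1}\times[\frac14,\frac34]$ therefore lies in the image of the unit cube, and $(Z,G)$ has the constant density $1/k$ on it.

Divide $[0,\frac1{4k}]^{k-1}$ into $M=N^{k-1}$ cubes $P$ of side $\ell=1/(4kN)$. Fix a nonzero smooth function $w$ with values in $[0,1]$ and compact support in $(0,1)^{k-1}$. Let $w_P$ be its rescaled copy on $P$. Take $\delta=\ell^{k/5}/2$, which is at most $\ell/2$ because $k\ge5$. With $q=\delta/\ell$, define
$$\alpha(x)=\sum_P(\xi_P-q)\,w_P(Z(x))\in[-q,1],\qquad\Lambda(x)=T_{\alpha(x)}(G(x)).$$

*Regularity.* We have $\Lambda+\alpha\Psi(\Lambda)=G$. By the implicit function theorem, $\Lambda$ is smooth and
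$$\partial_j\Lambda=\frac{1-\Psi(\Lambda)\,\partial_j\alpha}{1+\alpha\chi(\Lambda)}.$$
Here $|\Psi|\le\varepsilon\ell$, and $\ell|\partial_j\alpha|$ is bounded by a constant that depends only on $k$ and $w$. We fix $\varepsilon$ so small that the numerator lies in $[\frac12,\frac32]$. The denominator is at least $\frac12$, so $0<\partial_j\Lambda\le3$.

*The density.* The density of $G$ on $[0,1]$ is $t^{k-1}/(k-1)!$. Conditioning on $Z$ shows that, on $[\frac14,\frac34]$,
$$f(t)=\frac{t^{k-1}}{(k-1)!}+c_w(\bar\xi-q)\chi(t),\qquad c_w=\frac{1}{k(4k)^{k-1}}\int w.$$
Moreover, $qM\asymp\delta\ell^{-k}\asymp\delta^{-4}$. Chebyshev's inequality and (8) again give (12) with probability at least $3/4$. On that event Assumption 1 holds, for $B_0(k)$ large enough.

*The bits seen by a slice.* Outside the slab $\{|G-y|\le\ell\}$ we have $\Lambda=G$, whatever the bits are. Given a slice, divide the ranges of $m-1$ of its free inputs into intervals of length $\ell$. On each product of these intervals, the slab confines the remaining free input to an interval of length at most $(m+1)\ell$. There $Z$ varies by at most $C\ell$ and meets at most $C$ cubes. The slice is thus determined by at most $CN^{m-1}$ bits.

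We can choose $N\asymp n^{1/(k-m)}$ so that $CN^{m-1}\le M/(16n)$. Lemma 3 and (8) then give an RMSE of at least
$$c(qM)^{-1/2}\asymp\delta^2\asymp\ell^{2k/5}\asymp n^{-2k/(5(k-m))}.\qquad∎$$

## References

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskov. Univ.* **4** 3–18.

Ben Abdellah, A., P. L'Ecuyer, A. B. Owen, F. Puchhammer. 2021. Density estimation by randomized quasi-Monte Carlo. *SIAM/ASA J. Uncertainty Quantification* **9**(1) 280–301.

Bungartz, H.-J., M. Griebel. 2004. Sparse grids. *Acta Numerica* **13** 147–269.

Fu, M. C., J.-Q. Hu. 1997. *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*. Kluwer, Norwell, MA.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* **56**(3) 607–617.

Gnewuch, M., M. Wnuk. 2020. Explicit error bounds for randomized Smolyak algorithms and an application to infinite-dimensional integration. *J. Approx. Theory* **251** 105342.

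Gordon, W. J. 1971. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.* **8**(1) 158–177.

Haji-Ali, A.-L., F. Nobile, R. Tempone. 2016. Multi-index Monte Carlo: When sparsity meets sampling. *Numer. Math.* **132** 767–806.

He, Z. 2019. On the error rate of conditional quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.* **57**(2) 854–874.

Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**(1) 118–130.

Hong, L. J., G. Liu. 2010. Pathwise estimation of probability sensitivities through terminating or steady-state simulations. *Oper. Res.* **58**(2) 357–370.

Klusowski, J. M., Y. Wu. 2018. Counting motifs with graph sampling. arXiv:1802.07773.

Kuntz, J., F. R. Crucinio, A. M. Johansen. 2022. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statist. Comput.* **32** 12.

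L'Ecuyer, P., F. Puchhammer, A. Ben Abdellah. 2022. Monte Carlo and quasi-Monte Carlo density estimation via conditioning. *INFORMS J. Comput.* **34**(3) 1729–1748.

Peng, Y., M. C. Fu, J.-Q. Hu, B. Heidergott. 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* **66**(2) 487–499.

Smolyak, S. A. 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4** 240–243.
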